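# The Cost of Wind Intermittency in Storage and Transmission Networks: A Three-Fifths Law

Claude

*Autonomous unpublished manuscript*

The pooled output of $n$ independent wind farms fluctuates by order $\sqrt n$, which suggests that a well-planned network pays order $\sqrt n$ for intermittency. We show that this is false for passive grids. In our model, farms with equal mean outputs and sub-Gaussian fluctuations are spread over a planar region and serve one load center under a feed-in tariff. The planner chooses the topology, the line capacities, and the sites and sizes of energy storage (ES). We measure cost in excess of carrying the mean outputs along straight lines. Suppose that flows obey the DC power flow equations, with susceptance proportional to capacity over length up to a bounded factor. For any fixed ES technology that is not both free and lossless, the minimum excess cost is then of order $n^{3/5}$. A radial network without ES attains this order, and no meshed network improves on it, even with ES and perfect foresight. We also determine the optimal order for every nonnegative spatial covariance that is comparable to a nonincreasing function of distance. For outputs that are i.i.d. across farms and periods, the ES technology enters, up to a logarithm, through the fifth root of its capacity cost plus its conversion loss, when that sum lies between $n^{-1/5}$ and 1. Controllable flows restore the square-root law up to a logarithmic factor.

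*Key words:* Wind Energy; Energy Storage; Risk Pooling; Network Design; DC Power Flow

## 1. Introduction

Good wind sites are often scattered and far from demand. The lines that serve them must carry a fluctuating output, so a planner must pay for spare capacity, install energy storage (ES), or discard energy. Pooling the outputs of many farms reduces all three costs. Qi, Liang and Shen (2015) built this trade-off into a joint planning model in which farms feed junctions and junctions feed a load center. They left open the planning of meshed grids, where physical laws determine how power divides among lines.

The unrestricted problem is difficult for three reasons. Firstly, pooling takes place in space. Two farms can share a line only if their power leaves the straight route to the load, and the whole mean output pays for that detour. Secondly, in a meshed grid the capacity of a line affects its susceptance, and hence the flow on every other line. Thirdly, ES links all periods, so the value of a design depends on a high-dimensional control problem.

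Our goal is to find out how much intermittency must cost under the best design, and which investments change the answer. We keep the feed-in tariff, single load center, affine building costs and lossy storage of Qi et al. We allow any topology, with junctions and ES anywhere, and any dispatch policy. Farms are spread over a disc and have equal means, sub-Gaussian fluctuations, and nonnegative correlations that decay with distance. The *cost of intermittency* is the total cost minus the unavoidable cost of carrying each mean output straight to the load. A network is *passive* if it obeys the DC power flow equations with susceptances comparable to capacity over length.

Under these assumptions we obtain four results.

(1) *We determine the optimal cost of passive networks up to a constant factor*, for any fixed ES technology that is not both free and lossless (Theorem 1). The factor depends neither on the number of farms nor on how fast correlations decay. For independent farms the cost is of order $n^{3/5}$. In every case a radial network without ES attains the optimal order.

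(2) *We quantify the value of better storage* (Proposition 1). Let $\tau$ be the capacity cost of ES plus its conversion loss, capped at one. For i.i.d. outputs and $\tau\ge n^{-1/5}$, the optimal passive cost is of order $\tau^{1/5}n^{3/5}$, up to a factor $\sqrt{\log(2/\tau)}$.

(3) *We show that flow control recovers the benefit of full pooling* (Proposition 2). For a fixed technology, the cost with controllable flows is proportional to the standard deviation of total output, up to a factor $\log^{3/2}n$.

(4) *We determine the cost of limiting the number of echelons* (Proposition 3). For independent farms and a fixed technology, the two-echelon architecture of Qi et al. costs $n^{3/4}$, up to a factor $\sqrt{\log n}$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats passive networks, and Section 5 treats storage technology. Section 6 compares architectures and Section 7 concludes. All proofs are in the e-companion.

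## 2. Literature Review

Research on joint ES and transmission planning is largely computational. Denholm and Sioshansi (2009) evaluate storage co-located with wind. Wu et al. (2026) develop decomposition methods for large expansion problems, and Booth et al. (2026) compare plans obtained under different power flow models. The closest model to ours is that of Qi et al. (2015), whose bounds concern two-echelon networks with approximated wind distributions. The closest scaling analysis is that of Kanoria et al. (2011), who study storage and DC power flow on given lattices with identical lines. We optimize over the network itself, and the transport of the mean output drives our result.

The square-root law of risk pooling is due to Eppen (1979) and underlies the location-inventory model of Shen et al. (2003). It can fail under heavy tails (Bimpikis and Markakis 2016). Besbes et al. (2022) show that pickup travel changes the square-root staffing rule. The mechanism studied here differs from both.

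Corson (2010), Katifori et al. (2010) and Johnson and Chertkov (2010) design resistive networks under fluctuating injections and find that optimal networks can contain loops. Their objective is dissipation, whereas we price hard capacities, storage and lost energy.

Our upper bounds borrow from the theory of branched transport. Aldous (2008a, 2008b) derives growth exponents for planar networks with concave link costs or few hops. A square-root line cost competes with a quadratic detour cost in the functional studied by Conti et al. (2017). Layers of progressively finer cells appear in Kohn and Müller (1994) and, for excess transport cost, in Brancolini and Wirth (2015). These models are deterministic, and a concave cost makes loops useless. Here loops can share risk and ES can move it through time. Our main contribution is a lower bound that allows both. Its tools include the Dirichlet principle and the truncated test functions familiar from elliptic equations.

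## 3. Model Settings

We normalize the tariff and each farm's mean output per period to one. The load center $o$ is at the origin. Farm $i$ is at $x_i$ and produces $w_i(t)\ge0$ in period $t$. The law of the vector $w(t)$ does not depend on $t$, and dependence across periods is arbitrary. We assume the following for constants $\rho,\kappa>0$.

**(A1) Sites.** We have $1\le|x_i|\le N$, $|x_i-x_j|\ge1$ for $i\ne j$, and $n\ge\rho N^2$. Thus $n$ is of order $N^2$.

**(A2) Correlation.** There is a nonincreasing, right-continuous function $K:[0,\infty)\to[0,1]$, equal to 1 on $[0,1)$, such that
$$\kappa^{-1}K(|x_i-x_j|)\le \operatorname{Cov}(w_i,w_j)\le\kappa K(|x_i-x_j|)\quad\text{for all }i,j.$$

**(A3) Tails.** If $X=\sum_i\alpha_i(w_i-1)$ with all $\alpha_i\ge0$, then $\mathbb E e^{sX}\le e^{\kappa s^2\operatorname{Var}X}$ for all real $s$.

Bounded, nonconstant i.i.d. outputs satisfy (A2) and (A3) with $K=\mathbf 1_{[0,1)}$. Section EC.6 gives correlated examples.

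A *design* is a finite connected graph whose nodes are $o$, the farms, and any number of junctions in the plane. Lines are straight and may cross without meeting. The costs per period have two parts.

(1) **Building cost.** A line $e$ of length $l_e>0$ and capacity $C_e>0$ costs $a\,l_e(g+C_e)$. Here $g\ge0$ and $a=\eta/N$, with $\eta\in(0,1)$ fixed. Carrying steady power from the edge of the region therefore costs a fraction $\eta$ of its value, and increasing $N$ amounts to filling a fixed region with more farms. An ES system of capacity $S_v$ at a node $v\neq o$ costs $h+rS_v$, with $h,r\ge0$. Its round-trip efficiency is $\beta\in(0,1]$.

(2) **Energy loss.** A policy chooses flows with $|f_e(t)|\le C_e$. At each $v\ne o$ it also chooses nonnegative charge $c_v$, discharge $d_v$ and curtailment $u_v$. The net flow $q_v$ out of $v$ and the storage level $s_v$ satisfy
$$q_v=w_v+d_v-c_v-u_v,\qquad s_v(t)=s_v(t-1)+\beta c_v(t)-d_v(t)\in[0,S_v].\tag{1}$$
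Stores start empty, $w_v=0$ at junctions, and $c_v=d_v=0$ where there is no ES. The load center receives $\sum_{v\ne o}q_v\ge0$. The loss $L$ is the upper limit, as $T\to\infty$, of the expected average of generated minus delivered energy over $T$ periods.

The cost of intermittency is
$$\Delta=\text{building cost}+L-a\sum_i|x_i|.\tag{2}$$

In a *controllable* network there are no further constraints. In a *passive* network there must also be phase angles $\theta_v(t)$, with $\theta_o=0$, such that each line $e=(v,v')$ satisfies
$$f_e(t)=b_e\big(\theta_v(t)-\theta_{v'}(t)\big),\qquad \frac{C_e}{\Lambda l_e}\le b_e\le\frac{C_e}{l_e}.\tag{3}$$
The planner chooses the susceptances $b_e$ once, and $\Lambda\ge1$ is fixed. The bounds describe corridors built from a finite catalog of circuit types. Parallel circuits add both capacity and susceptance, and susceptance is inversely proportional to length. A *radial* network is a tree, on which every flow admits phase angles.

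Let $\Delta_{\rm con}\le\Delta_{\rm pas}\le\Delta_{\rm rad}$ be the infima of (2) over the three classes. The infima allow policies that know all future wind. Every policy that we construct is *causal*: it uses only current and past outputs.

We summarize the ES technology by
$$\tau=\min\{1,\ r+1-\beta\},$$
and assume $\tau>0$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\rho,\kappa,\eta,g,h,\Lambda$, unless we say otherwise. All results are for $N$ larger than such a constant.

## 4. Model with Passive Lines

### 4.1. A Single Cell

Consider a cell of width $y$ and length $\ell\ge y$ that points toward the load center. The variance of its output per farm is at most of order
$$\varphi(y,\ell)=\int_0^y2sK(s)\,ds+y\int_y^\ell K(s)\,ds.\tag{4}$$
For independent farms, $\varphi=1$.

Gathering the cell's output on one line adds a detour of order $y^2/\ell$ per farm. Spare capacity on that line adds a capacity-distance of order $\sqrt{\ell\varphi/y}$ per farm. The two are equal at the width $W(\ell)$ that solves
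$$W(\ell)^5=\ell^3\varphi\big(W(\ell),\ell\big).\tag{5}$$
This equation has a unique solution in $[1,\ell]$. Write $W=W(N)$.

### 4.2. Arbitrary Networks

The calculation above describes one kind of tree. Our main result is that it gives the optimal order over all passive designs and all policies.

**THEOREM 1.** *Assume (A1)–(A3). Then*
$$\tau W^2\lesssim\Delta_{\rm pas}\le\Delta_{\rm rad}\lesssim W^2.$$
*The upper bound is attained by a radial design without ES, under a policy that uses only current outputs. In particular, for independent farms and fixed $\tau>0$, both $\Delta_{\rm pas}$ and $\Delta_{\rm rad}$ are of order $n^{3/5}$.*

The lower bound holds even when the fixed charges $g$ and $h$ are zero. The intuition is as follows. In a cheap design, most capacity runs close to full load, so phase angles can fluctuate only a little. Most capacity must also point toward the load center, so the network conducts poorly sideways. A gust in a narrow sector then cannot escape to other sectors, and it must move the local phase angles. These two requirements are compatible only if $\Delta\gtrsim\tau W^2$.

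## 5. The Value of ES

A fixed ES technology cannot change the exponent in Theorem 1. The next result shows how the cost responds as the technology improves.

**PROPOSITION 1.** *Assume (A1)–(A3), with outputs i.i.d. across farms and periods. If $\tau\ge n^{-1/5}$, then*
$$\tau^{1/5}n^{3/5}\lesssim\Delta_{\rm pas}\le\Delta_{\rm rad}\lesssim\tau^{1/5}n^{3/5}\sqrt{\log(2/\tau)}.$$
*The upper bound is attained by a causal policy.*

In the construction, ES smooths the flows on lines longer than about $\tau N$. It is too expensive to protect shorter lines, and the cost concentrates near that length. This is the source of the fifth root.

Qi et al. observed numerically that storage has rapidly diminishing value and that each technology has a bottleneck cost factor. Proposition 1 gives network-wide counterparts of both observations. Halving $\tau^{1/5}$ requires a 32-fold reduction in $\tau$. Moreover, $r+1-\beta$ is within a factor of two of $\max\{r,1-\beta\}$, so reducing only the smaller term leaves the order of both bounds unchanged.

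## 6. Architectural Insights

### 6.1. Flow Control

Let $\sigma$ be the standard deviation of the total output $\sum_iw_i$.

**PROPOSITION 2.** *Assume (A1)–(A3). Then $\sigma\asymp N\sqrt{\varphi(N,N)}$ and*
$$\tau\sigma\lesssim\Delta_{\rm con}\lesssim N\sum_{j=0}^{\lfloor\log_2N\rfloor}\sqrt{(j+1)\,\varphi(2^{-j}N,2^{-j}N)}\lesssim\sigma\log^{3/2}n.$$
*The upper bound needs no ES, and its layout depends only on the sites.*

The design overlays two trees. One carries the mean outputs almost straight to the load. The other carries only the fluctuations, so its detours are cheap. Keeping the two flows apart requires control, such as that provided by phase shifters or HVDC links.

Table 1 compares the two regimes for power-law correlations with correlation length $\xi$. Flow control changes the exponent for the listed values $\gamma>1$. For $\gamma<1$, a radial network has the optimal order even among controllable networks.

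**Table 1.** Order of $\Delta/n$ for $K(s)=\min\{1,(\xi/s)^\gamma\}$ and $1\le\xi\le N$, with $\gamma$ and $\tau$ fixed.

| Decay | Radial or passive | Controllable |
|---|---|---|
| $\gamma>2$ | $(\xi/N)^{4/5}$ | $\xi/N$, up to a factor $\log^{3/2}(2N/\xi)$ |
| $1<\gamma<2$ | $(\xi/N)^{2\gamma/(3+\gamma)}$ | $(\xi/N)^{\gamma/2}$ |
| $0<\gamma<1$ | $(\xi/N)^{\gamma/2}$ | $(\xi/N)^{\gamma/2}$ |

### 6.2. The Number of Echelons

Let $\Delta_k$ be the infimum of (2) over trees in which every node is at most $k$ lines from $o$. Put $\mu_k=5-4(3/4)^{k-1}$.

**PROPOSITION 3.** *Assume (A1)–(A3) with independent farms. With constants that may also depend on $k$ and $\tau$,*
$$n^{\frac12+\frac1{2\mu_k}}\lesssim\Delta_k\lesssim n^{\frac12+\frac1{2\mu_k}}\sqrt{\log n}.$$

The exponents for one, two and three echelons are $1$, $3/4$ and $15/22$. They decrease to $3/5$. A planner who starts from a two-echelon network can thus lower the exponent by adding echelons. Once the radial design is optimal, passive loops lower it no further.

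## 7. Conclusion

We have determined the order of the cost of intermittency for a joint planning problem with unrestricted topology, storage placement and dispatch. For independent farms and a fixed ES technology, the exponent is $3/4$ with two echelons, $3/5$ for the best passive network, and $1/2$ with flow control.

These are scaling results. We have not optimized the constants, and a constant-factor saving from loops or storage can matter in a system of practical size. The lower bounds for passive networks use lossless DC power flow and a topology that does not change during operation. Two extensions remain open. One is to decide whether line switching alone can restore the square-root law. The other is to treat several load centers with their own demands under the full AC equations.

---

# E-Companion

## EC.1. Preliminary Lemmas

### EC.1.1. Pooled Outputs

For $1\le y\le\ell$, a *$(y,\ell)$-box* is a rectangle with sides $O(y)$ and $O(\ell)$.

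**LEMMA EC.1.** *Let $A$ be a set of farms in a $(y,\ell)$-box, and let $X=\sum_i\alpha_i(w_i-1)$ with all $\alpha_i\ge0$.*

*(i) $|A|\lesssim y\ell$ and $\operatorname{Var}\sum_{i\in A}w_i\lesssim y\ell\,\varphi(y,\ell)$.*

*(ii) $\mathbb EX^+\gtrsim\sqrt{\operatorname{Var}X}\gtrsim\sqrt{\varphi(y,\ell)/(y\ell)}\,\sum_{i\in A}\alpha_i$.*

*Proof.* Let $R\in[1,\infty]$ be a random variable with $\mathbb P(R>s)=K(s)$. Then $\varphi(y,\ell)=\mathbb E[(R\wedge y)(R\wedge\ell)]$.

Since farms are at least one unit apart, $|A|\lesssim y\ell$. Each farm of $A$ also has $O((R\wedge y)(R\wedge\ell))$ farms of $A$ at distance less than $R$. Averaging over $R$ and using (A2) gives (i).

The box can be divided into $O\big(y\ell/((R\wedge y)(R\wedge\ell))\big)$ pieces of diameter less than $R$. Cauchy–Schwarz over these pieces gives
$$\sum_{i,j\in A}\alpha_i\alpha_j\mathbf 1\{|x_i-x_j|<R\}\gtrsim\frac{(R\wedge y)(R\wedge\ell)}{y\ell}\Big(\sum_{i\in A}\alpha_i\Big)^2.$$
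All covariances are nonnegative, so averaging over $R$ gives the second inequality in (ii). For the first, (A3) implies $\mathbb EX^4\lesssim(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, and $\mathbb E|X|=2\mathbb EX^+$. □

We also use the integrated Chernoff bound. If $\mathbb Ee^{sX}\le e^{\kappa s^2\sigma_0^2}$ for all $s$, then
$$\mathbb E(|X|-z\sigma_0)^+\lesssim\sigma_0e^{-z^2/(4\kappa)}\qquad(z\ge0).\tag{EC.1}$$

### EC.1.2. From Nominal Plans to Feasible Policies

A *nominal plan* consists of causal flows $\hat f_e(t)$ and levels $\hat s_v(t)$ such that the net outflow at each $v\ne o$ equals $w_v(t)-\hat s_v(t)+\hat s_v(t-1)$. We set $\hat s_v=0$ where there is no ES. The plan ignores conversion loss and may violate capacities.

**LEMMA EC.2.** *On a radial or controllable network, every nominal plan yields a feasible causal policy with*
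$$L\le2\sum_e\sup_t\mathbb E(|\hat f_e|-C_e)^++\sum_v\Big[2\sup_t\mathbb E\operatorname{dist}(\hat s_v,[0,S_v])+(1-\beta)\sup_t\mathbb E|\hat s_v(t)-\hat s_v(t-1)|\Big].$$

*Proof.* Clip the flows and levels to their allowed intervals. This leaves a surplus or deficit at each node. The first two terms of the bound dominate the expected total surplus in a period.

In each period, decompose the clipped flow into cycles and paths, allowing paths of length zero. Paths start at wind outputs, discharging stores, deficits or $o$. They end at charging stores, surpluses or $o$. Delete the cycles and the paths that start at deficits or at $o$. If a store holds less than its planned discharge, scale down its paths so that it releases exactly what it holds. Operate the remaining paths, and curtail the energy that reaches a surplus.

No flow or charge has increased. By induction, each true storage level lies between zero and its clipped level. Energy is lost only at surpluses, through conversion, or by remaining in storage. The last amount is bounded and does not affect $L$. □

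### EC.1.3. Layered Trees

Take lengths $N=\ell_0>\dots>\ell_J\ge1$ whose ratios are powers of two. Take widths $y_0\ge\dots\ge y_J$ with $1\le y_j\le\ell_j$.

At level $j$, cut the disc into rings of thickness $\ell_j$ and into equal sectors. The number of sectors is the least power of two that is at least $2\pi N/y_j$. The resulting partitions into cells are nested. Level $j$ has $O(N^2/(y_j\ell_j))$ cells, each contained in a $(y_j,\ell_j)$-box.

Each cell that contains a farm receives a *hub*. If the inner radius of the cell is $i\ell_j$, its hub lies on a bounding ray of its sector at radius $(i-1)^+\ell_j$. Join each farm to the hub of its level-$J$ cell, and each hub to the hub of its parent cell. Identify all hubs at the origin with $o$. We regard the farms as level $J+1$, with $y_{J+1}=\ell_{J+1}=1$.

**LEMMA EC.3.** *This tree can be sized and operated without ES, using only current outputs, so that*
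$$\Delta\lesssim N\sum_{j=0}^J\frac{y_j^2}{\ell_j}+N\sum_{j=1}^{J+1}\ell_{j-1}\sqrt{\frac{\varphi(y_j,\ell_j)}{y_j\ell_j}\log\frac{2N}{\ell_{j-1}}}.\tag{EC.2}$$

*Proof.* Consider a line entering a level-$j$ hub. If that hub is at the origin, the line has length at most $2\ell_j$ and makes no detour. Otherwise the radii of its ends differ by some $\delta\in[\ell_j/2,2\ell_j]$, and their angles differ by at most $y_j/N$. Its length is then at most $\sqrt{\delta^2+y_j^2}\le\delta+y_j^2/\ell_j$.

The path from farm $i$ therefore has length at most $|x_i|+\sum_jy_j^2/\ell_j$. Since $an\asymp N$, capacity for the mean flows exceeds the baseline in (2) by at most the first term of (EC.2).

Nominally, the line leaving a level-$j$ node carries the entire output of its $m$ upstream farms. By Lemma EC.1, the standard deviation of this output is at most some $\sigma_j\asymp\sqrt{y_j\ell_j\varphi(y_j,\ell_j)}$. Give the line capacity $m+z_j\sigma_j$, where $z_j^2=4\kappa\log(2N/\ell_{j-1})$.

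Its spare capacity costs $O(z_j\sigma_j\ell_{j-1}/N)$. The same bound covers its fixed charge, because $z_j\sigma_j\gtrsim1$, and its expected overload, by (EC.1). Summing over the lines and applying Lemma EC.2 gives the second term. □

### EC.1.4. Properties of Every Design

We prove all lower bounds for an arbitrary finite horizon $T$, with $L$ replaced by the average loss over that horizon. In these proofs, $\mathbb E$ includes an average over a uniformly chosen period $t\le T$, and $\bar f=\mathbb Ef$.

For a function $\lambda$ on the nodes with $\lambda_o=0$, let $\nabla_e\lambda$ be its drop along line $e$. Then
$$\langle\lambda,q\rangle:=\sum_{v\ne o}\lambda_vq_v=\sum_ef_e\nabla_e\lambda.\tag{EC.3}$$
Let $M=\sum_el_eC_e$. Let $\omega_e$ be the integral along $e$ of the squared sine of the angle between $e$ and the radial direction.

**LEMMA EC.4.** *For every design and policy:*

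*(i) $\sum_el_e\mathbb E|f_e-\bar f_e|\lesssim N\Delta$.*

*(ii) $\sum_eC_e\omega_e\lesssim N\Delta$ and $M\lesssim N^3+N\Delta$.*

*(iii) $\sum_{v\ne o}\mathbb E|q_v-w_v|\lesssim\Delta/\tau$.*

*(iv) If $\Delta\le(1-\eta)n/8$, there is a set $U$ of at least $n/2$ farms, each with $|x_i|\ge\rho_1N$, where $\rho_1=\sqrt\rho/8$. It can be chosen so that, in a passive network,*
$$\sum_{i\in U}\mathbb E|\theta_i-\mathbb E\theta_i|\lesssim N\Delta,$$
*and so that, in a tree, the detours of these farms (path length minus $|x_i|$) sum to $O(N\Delta)$.*

*Proof.* Stores start empty, so $\mathbb Ed_v\le\mathbb Ec_v$ and hence $\mathbb Eq_v\le\mathbb Ew_v$. Decompose $\bar f$ into paths and cycles that follow its direction. Let $\pi_i\in[0,1]$ be the amount on paths from farm $i$ to $o$. Then $\sum_i(1-\pi_i)=L$, so $\sum_i|x_i|\le\sum_i\pi_i|x_i|+NL$. Substituting in (2),
$$a\Big(M-\sum_i\pi_i|x_i|\Big)+r\sum_vS_v+(1-\eta)L\le\Delta.\tag{EC.4}$$
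Let $p_e\le l_e$ be the absolute difference between the radii of the ends of $e$. Following the paths gives $\sum_i\pi_i|x_i|\le\sum_ep_e|\bar f_e|\le M$. All three terms on the left of (EC.4) are therefore nonnegative, and
$$\sum_e\big(l_eC_e-p_e|\bar f_e|\big)\lesssim N\Delta.$$
Each summand dominates both $l_e(C_e-|\bar f_e|)$ and $C_e(l_e-p_e)$.

For (i), orient $e$ so that $\bar f_e\ge0$. Then $\mathbb E|f_e-\bar f_e|=2\mathbb E(f_e-\bar f_e)^+\le2(C_e-\bar f_e)$.

For (ii), the inequality $\sin^2\le2(1-|\cos|)$ gives $\omega_e\le2(l_e-p_e)$. The bound on $M$ follows from (EC.4).

For (iii), write $\dot s_v=s_v(t)-s_v(t-1)$. By (1),
$$w_v-q_v=u_v+(1-\beta)c_v+\dot s_v.$$
Since $\mathbb E\dot s_v\ge0$, we have $\sum_v\mathbb E[u_v+(1-\beta)c_v]\le L$ and $\mathbb E|\dot s_v|\le\min\{S_v,2\mathbb Ec_v\}$. Hence
$$(r+1-\beta)\sum_v\mathbb E|\dot s_v|\le r\sum_vS_v+2L\lesssim\Delta,$$
which proves (iii).

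For (iv), let $U=\{i:\pi_i\ge1/2,\ |x_i|\ge\rho_1N\}$. At most $2L\le n/4$ farms fail the first condition. At most $(2\rho_1N+1)^2\le n/4$ fail the second. In a passive network, summing (3) along the paths gives
$$\sum_i\pi_i\mathbb E|\theta_i-\mathbb E\theta_i|\le\sum_e\frac{|\bar f_e|}{b_e}\mathbb E|f_e-\bar f_e|\le\Lambda\sum_el_e\mathbb E|f_e-\bar f_e|,$$
and (i) applies. In a tree, the $\pi$-weighted sum of path lengths is at most $M$, and (EC.4) applies. □

Every lower bound that we claim is $O(n)$. We may therefore always assume $\Delta\le(1-\eta)n/8$ and use the set $U$.

## EC.2. Proof of Theorem 1

**The balancing width.** The function $\varphi$ is nondecreasing in both arguments, $\varphi(y,\ell)/y$ is nonincreasing in $y$, and $1\le\varphi(y,\ell)\le y\ell$. Thus $y^5/\varphi(y,\ell)$ is continuous and strictly increasing on $[1,\ell]$. It is at most 1 at $y=1$ and at least $\ell^3$ at $y=\ell$. So (5) has a unique solution.

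For $\ell\le\ell'$, monotonicity gives $W(\ell)\le W(\ell')$. Equation (5) then gives $W(\ell')^5\ge(\ell'/\ell)^3W(\ell)^5$. In particular,
$$\frac{W(\ell)^2}{\ell}\le\Big(\frac\ell N\Big)^{1/5}\frac{W^2}N\qquad(1\le\ell\le N).\tag{EC.5}$$

**Upper bound.** Apply Lemma EC.3 with $J=\lfloor\log_2N\rfloor$, $\ell_j=2^{-j}N$ and $y_j=W(\ell_j)$. By (5), $\sqrt{\ell_j\varphi(y_j,\ell_j)/y_j}=y_j^2/\ell_j$. Hence (EC.2) and (EC.5) give
$$\Delta\lesssim W^2\sum_{j\ge0}\sqrt{j+1}\,2^{-j/5}\lesssim W^2.$$

**Lower bound.** Fix a passive design and a policy. We may assume $\Delta\le W^2$. Cut the plane into $\lceil2\pi N/W\rceil$ equal sectors, and let $A$ range over the resulting parts of $U$. Each part lies in a $(W,N)$-box.

Let $B$ be the Laplacian with weights $b_e$, with the row and column of $o$ removed. Then $q=B\theta$. Let $I_U$ be the diagonal indicator matrix of $U$, and put
$$G=(B+N^{-1}I_U)^{-1}.$$
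The inverted matrix is positive definite with nonpositive off-diagonal entries, so $G$ is entrywise nonnegative. Since $(B+N^{-1}I_U)(N\mathbf 1)\ge\mathbf 1_U$, we also have $G\mathbf 1_U\le N\mathbf 1$.

*Step 1: each sector responds strongly to its own injections.* We claim that
$$\sum_A\langle\mathbf 1_A,G\mathbf 1_A\rangle\gtrsim N^3.\tag{EC.6}$$
Let $\chi_A$ be the function of the polar angle that equals 1 on the sector of $A$, falls linearly to 0 across each adjacent sector, and vanishes elsewhere. Put $\psi_A(x)=|x|\chi_A(\arg x)$.

The radial derivative of $\psi_A$ is at most 1, and its tangential derivative is $O(N/W)$. Each point other than the origin lies in the supports of at most four of these functions. Apply Cauchy–Schwarz along each line, and use $b_e\le C_e/l_e$ and Lemma EC.4(ii). This gives
$$\sum_A\langle\psi_A,B\psi_A\rangle=\sum_e\sum_Ab_e(\nabla_e\psi_A)^2\lesssim M+\frac{N^2}{W^2}\sum_eC_e\omega_e\lesssim N^3.$$
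Moreover,
$$\sum_AN^{-1}\langle\psi_A,I_U\psi_A\rangle\lesssim N^3,\qquad\sum_A\langle\mathbf 1_A,\psi_A\rangle\ge\rho_1N|U|\gtrsim N^3.$$
For every real $\delta$, the Dirichlet principle (completing the square) gives
$$\langle\mathbf 1_A,G\mathbf 1_A\rangle\ge2\delta\langle\mathbf 1_A,\psi_A\rangle-\delta^2\langle\psi_A,G^{-1}\psi_A\rangle.$$
Summing over $A$, with $\delta$ a small positive constant, proves (EC.6).

*Step 2: a bounded test function that is correlated with the wind.* Define
$$X_A=\langle G\mathbf 1_A,w-\mathbb Ew\rangle,\qquad\zeta_A=\mathbf 1\{X_A>0\}-\mathbb P(X_A>0),\qquad\lambda=\sum_A\zeta_AG\mathbf 1_A.$$
Then $\mathbb E\lambda=0$ and $|\lambda_v|\le N$. Each $X_A$ has nonnegative coefficients. By (5), $\sqrt{\varphi(W,N)/(WN)}=W^2/N^2$. Lemma EC.1(ii) and (EC.6) therefore yield
$$\mathbb E\langle\lambda,w\rangle=\sum_A\mathbb EX_A^+\gtrsim\frac{W^2}{N^2}\sum_A\langle\mathbf 1_A,G\mathbf 1_A\rangle\gtrsim NW^2.\tag{EC.7}$$

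*Step 3: the cost bounds this correlation.* The vector
$$B\lambda=\sum_A\zeta_A\mathbf 1_A-N^{-1}I_U\lambda$$
has mean zero, is supported on $U$, and has entries of absolute value at most 2. By Lemma EC.4(iv),
$$\mathbb E\langle\lambda,q\rangle=\mathbb E\langle B\lambda,\theta-\mathbb E\theta\rangle\le2\sum_{i\in U}\mathbb E|\theta_i-\mathbb E\theta_i|\lesssim N\Delta.$$
By Lemma EC.4(iii), $\mathbb E\langle\lambda,w-q\rangle\lesssim N\Delta/\tau$. Adding these two bounds and comparing with (EC.7) gives $\Delta\gtrsim\tau W^2$.

For independent farms, $W=N^{3/5}$, so $W^2\asymp n^{3/5}$. □

## EC.3. Proof of Proposition 1

Here $\varphi=1$ and $\tau N\gtrsim N^{3/5}$.

### EC.3.1. Upper Bound

Let $\ell_j=2^{-j}N$ for $j\le J=\lfloor\log_2N\rfloor$. Choose $j_*$ with $2^{-j_*}\le\tau<2^{1-j_*}$, and put $\ell_*=\ell_{j_*}$. Use the layered tree with widths
$$y_j=\ell_j^{3/5}\quad(j\ge j_*),\qquad y_j=\ell_*^{1/5}\ell_j^{2/5}\quad(j<j_*).$$
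Then $y_j^2/\ell_j=\ell_*^{1/5}2^{-|j-j_*|/5}$, so detours cost $O(N\ell_*^{1/5})$.

Put $z^2=4\kappa\log(2/\tau)$. Treat the lines leaving levels $j\ge j_*$ as in Lemma EC.3. Together they contribute $O(zN\ell_*^{1/5})$.

Now consider a hub other than $o$ at a level $1\le j<j_*$. Such levels exist only if $\tau<1$, in which case $r\le\tau$ and $1-\beta\le\tau$. Let the cell of the hub contain $m$ farms. Let $X(t)$ be their centered total output, with $X(t)=0$ for $t\le0$. Its standard deviation is at most some $\sigma_j\asymp\sqrt{y_j\ell_j}$.

Put $\nu_j=2^{j_*-j}$. Let the nominal outflow be $m$ plus the average of the last $\nu_j$ values of $X$. The inflow is then $m+H(t)$, where $H$ averages the last $\nu_j/2$ values. The nominal level
$$\hat s(t)=\frac S2+\frac12\sum_{i=0}^{\nu_j/2-1}H(t-i)$$
balances the hub. Its random part combines fewer than $\nu_j$ values of $X$, with coefficients in $[0,1/2]$.

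By independence across periods, (EC.1) applies to the centered outflow with $\sigma_0=\sigma_j/\sqrt{\nu_j}$. It applies to the centered level with $\sigma_0=\sigma_j\sqrt{\nu_j}$. Also, $\mathbb E|\hat s(t)-\hat s(t-1)|\le\sigma_j$. Choose
$$C=m+z\sigma_j/\sqrt{\nu_j},\qquad S=2z\sigma_j\sqrt{\nu_j}.$$

The outgoing line has $al_e\lesssim2^{-j}\le\tau\nu_j$, and $\sigma_j/\sqrt{\nu_j}\gtrsim1$. Its spare capacity, its fixed charge, the cost $rS$, and the corresponding terms of Lemma EC.2 are therefore each $O(\tau z\sigma_j\sqrt{\nu_j})$. Level $j$ contributes at most a constant times
$$\frac{N^2}{y_j\ell_j}\,\tau z\sqrt{y_j\ell_j\nu_j}\asymp zN\sqrt{\ell_*/y_j}=zN\ell_*^{1/5}2^{-(j_*-j)/5}.$$

There are $O(N^2\ell_*^{-8/5})$ stores. Since $\ell_*\gtrsim N^{3/5}$, their fixed charges total $O(N\ell_*^{1/5})$. Summing all contributions gives $\Delta\lesssim zN\ell_*^{1/5}\asymp z\tau^{1/5}n^{3/5}$.

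### EC.3.2. Lower Bound

Put $\ell=\rho_1\tau N/4$, $y=\ell^{3/5}$ and $D=\ell^{1/5}$. It suffices to show $N\Delta\gtrsim nD$.

Cut the plane into rings of thickness $\ell$ and into $3\lceil2\pi N/y\rceil$ equal sectors. Group the cells into nine classes by their ring and sector indices modulo 3. Some class contains a set $U'\subseteq U$ of at least $n/18$ farms. Let $A$ range over the nonempty parts of $U'$ in its cells. There are $O(n/(y\ell))$ parts, each of size $O(y\ell)$.

Put $X_A=\sum_{i\in A}(w_i-1)$. For any random quantity $Y$, write
$$\tilde Y=\mathbb E[Y\mid(X_A)_A]-\mathbb EY.$$
The linear relations in (3) and (EC.3) hold for $\tilde f,\tilde\theta,\tilde q$. Since the farms are i.i.d., $\tilde w_i=X_A/|A|$ for $i\in A$, and $\tilde w=0$ outside $U'$.

Put $Z=\sum_A|X_A|=\sum_i|\tilde w_i|$ and $Q=\sum_{v\ne o}|\tilde q_v-\tilde w_v|$. We have $\mathbb E|X_A|\asymp\sqrt{|A|}$ and $\sqrt{y\ell}=\ell/D$. Therefore
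$$\ell\,\mathbb EZ\asymp nD,\qquad\ell^2\sum_i\mathbb E\tilde w_i^2\lesssim nD^2.\tag{EC.8}$$
Jensen's inequality and Lemma EC.4 give
$$\ell\,\mathbb EQ+\sum_el_e\mathbb E|\tilde f_e|+\sum_{i\in U'}\mathbb E|\tilde\theta_i|\lesssim N\Delta.\tag{EC.9}$$

*The test function.* Let $\chi_A$ be the product of a radial and an angular trapezoidal function, equal to 1 on the cell of $A$ and to 0 outside the surrounding $3\times3$ block of cells. These blocks have disjoint interiors and lie at distance at least $\rho_1N/2$ from the origin. Put
$$\psi=\ell\sum_A\operatorname{sgn}(X_A)\chi_A.$$
Then $|\psi|\le\ell$ and $\langle\psi,\tilde w\rangle=\ell Z$.

The radial derivative of $\psi$ has absolute value at most 1, and its tangential derivative is $O(\ell/y)$. Thus $|\nabla_e\psi|\le l_e+k_e$, for deterministic $k_e\lesssim(\ell/y)\sqrt{l_e\omega_e}$. By Lemma EC.4(ii),
$$\sum_eb_ek_e^2\lesssim(\ell/y)^2N\Delta=(\ell/D)N\Delta.\tag{EC.10}$$

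*Removing large phase angles.* Define the nondecreasing function
$$F(s)=\operatorname{sgn}(s)\min\{1,(|s|/D-1)^+\}.$$
Put $\phi_v=1-|F(\tilde\theta_v)|$ and $Z'=\sum_{v\ne o}|F(\tilde\theta_v)|\,|\tilde q_v|$. Then
$$Z'\le Q+\sum_{i\in U'}|\tilde w_i|\mathbf 1\{|\tilde\theta_i|>D\}.$$
By Markov's inequality and (EC.9), the expected number of $i\in U'$ with $|\tilde\theta_i|>D$ is $O(N\Delta/D)$. Cauchy–Schwarz and (EC.8) give
$$\ell\,\mathbb EZ'\lesssim N\Delta+\sqrt{nD\cdot N\Delta}.\tag{EC.11}$$

Let $E'$ be the set of lines with $|\tilde\theta|\le2D$ at both ends. On every other line, $\phi$ vanishes at one end at least. Hence
$$|\nabla_e(\phi\psi)|\le\ell|\nabla_e\phi|+l_e+k_e\mathbf 1\{e\in E'\}.$$
Applying (EC.3) to $\phi\psi$, we obtain
$$\begin{aligned}\ell Z&\le\ell Q+\ell Z'+\langle\phi\psi,\tilde q\rangle\\&\le\ell Q+\ell Z'+\ell\sum_e|\tilde f_e||\nabla_e\phi|+\sum_el_e|\tilde f_e|+\sum_{e\in E'}k_e|\tilde f_e|.\end{aligned}\tag{EC.12}$$

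*Using passivity.* By (3), $\tilde f_e$ has the sign of $\nabla_e\tilde\theta$. Therefore
$$\sum_e|\tilde f_e||\nabla_e\phi|\le\sum_e\tilde f_e\nabla_eF(\tilde\theta)=\langle F(\tilde\theta),\tilde q\rangle\le Z'.$$
Similarly, let $\theta^c$ be $\tilde\theta$ clipped to $[-2D,2D]$. Then
$$\sum_{e\in E'}\frac{\tilde f_e^2}{b_e}\le\sum_e\tilde f_e\nabla_e\theta^c=\langle\theta^c,\tilde q\rangle\le2D(Z+Q).$$
With (EC.10) and Cauchy–Schwarz, this bounds the last sum in (EC.12) by $O\big(\sqrt{\ell(Z+Q)N\Delta}\big)$.

Take expectations in (EC.12), and use (EC.8), (EC.9) and (EC.11). The result is
$$nD\lesssim N\Delta+\sqrt{nD\cdot N\Delta},$$
which implies $nD\lesssim N\Delta$. □

## EC.4. Proof of Proposition 2

Lemma EC.1 with $y=\ell=N$ gives $\sigma\asymp N\sqrt{\varphi(N,N)}$.

**Upper bound.** Draw $\lceil2\pi N\rceil$ equally spaced rays from $o$. Join each farm to the nearest ray by a line of length at most 1, meeting it at the farm's own radius. Send one unit per farm through this tree in every period, and set each capacity equal to its flow. The total length is $O(N^2)$, and each path has length at most $|x_i|+1$. This tree costs $a\sum_i|x_i|+O(N)$.

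Add the layered tree with $y_j=\ell_j=2^{-j}N$ for $j\le\lfloor\log_2N\rfloor$. Send the signed amounts $w_i-1$ through it, and give its lines only the capacities $z_j\sigma_j$ from Lemma EC.3. The two flows together form a nominal plan. The second tree carries no mean flow, so it contributes only the second term of (EC.2). Lemma EC.2 gives the stated sum. Monotonicity of $\varphi$ bounds that sum by $O(\sigma\log^{3/2}n)$.

**Lower bound.** Put
$$X=\sum_i|x_i|(w_i-1),\qquad\lambda_v=\big(\mathbf 1\{X>0\}-\mathbb P(X>0)\big)\min\{|v|,N\},$$
where $|v|$ is the radius of node $v$. Then $\mathbb E\lambda=0$, $|\lambda_v|\le N$ and $|\nabla_e\lambda|\le l_e$. By (EC.3) and Lemma EC.4(i) and (iii),
$$\mathbb EX^+=\mathbb E\langle\lambda,w\rangle=\sum_e\mathbb E\big[(f_e-\bar f_e)\nabla_e\lambda\big]+\mathbb E\langle\lambda,w-q\rangle\lesssim N\Delta/\tau.$$
Since $\sum_i|x_i|\gtrsim N^3$, Lemma EC.1(ii) gives $\mathbb EX^+\gtrsim N\sigma$. □

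## EC.5. Proof of Proposition 3

Note that $\mu_1=1$ and $\mu_{j+1}=5/4+3\mu_j/4$.

**Upper bound.** Put $\varepsilon=N^{1/\mu_k}$ and $J=k-1$. Choose $\ell_j\in[\varepsilon^{\mu_{k-j}},2\varepsilon^{\mu_{k-j}})$ so that $N/\ell_j$ is a power of two. Let $y_j=\sqrt{\varepsilon\ell_j}$. Then $y_j^2/\ell_j=\varepsilon$, and the recursion gives $\ell_{j-1}/\sqrt{y_j\ell_j}\asymp\varepsilon$ for $1\le j\le J+1$. Lemma EC.3 yields $\Delta_k\lesssim N\varepsilon\sqrt{\log N}$.

**Lower bound.** Let $m_e$ be the number of farms upstream of line $e$, and let $X_e$ be their centered total output. The flow toward $o$ on $e$ is the sum of the upstream injections. Therefore
$$\sqrt{m_e}\lesssim\mathbb E|X_e|\le\mathbb E|f_e-\bar f_e|+2\sum_{v\text{ upstream of }e}\mathbb E|q_v-w_v|.$$
Each node is upstream of at most $k$ lines. Lemma EC.4 thus gives
$$\sum_e(l_e\wedge N)\sqrt{m_e}\lesssim N\Delta.\tag{EC.13}$$

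Let $\varepsilon$ now be a sufficiently large constant times $1+\Delta/N$. Remove from $U$ the farms whose detour exceeds $\varepsilon$. By Lemma EC.4(iv), at most $n/8$ are removed.

Next, while some line has $m>0$ remaining farms upstream and $l_e\wedge N>\varepsilon\sqrt m$, remove those farms. Each line is used at most once and removes at most $(l_e\wedge N)\sqrt{m_e}/\varepsilon$ farms. By (EC.13), at most $n/8$ more are removed, so some farms remain.

Consider the subtree joining the remaining farms to $o$. Each of its lines satisfies $l_e\wedge N\le\varepsilon\sqrt m$, where $m$ counts the remaining farms upstream. Suppose that $\varepsilon^{\mu_k}\le\delta N$ for a sufficiently small constant $\delta$. We show by induction on $1\le j\le k$ that every remaining farm upstream of a node of height at most $j$ lies within $O(\varepsilon^{\mu_j})$ of that node.

A leaf carries one farm, so its line has length at most $\varepsilon$. This proves the case $j=1$.

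Suppose that the claim holds for some $j<k$, with distance bound $H\asymp\varepsilon^{\mu_j}$. Let $x$ be a remaining farm upstream of a node $v$ of height at most $j$. Then $|x|\asymp|v|\asymp N$, and the detour bound gives $|x-v|+|v|-|x|\le\varepsilon$. If $\vartheta$ is the angle between $x$ and $v$ at the origin, then
$$4|x||v|\sin^2(\vartheta/2)=|x-v|^2-(|x|-|v|)^2\le2\varepsilon H.$$
All such farms lie in a rectangle with sides $O(\sqrt{\varepsilon H})$ and $O(H)$, so there are $O(\varepsilon^{1/2}H^{3/2})$ of them. The line leaving $v$ therefore satisfies
$$l_e\wedge N\lesssim\varepsilon^{5/4}H^{3/4}\asymp\varepsilon^{\mu_{j+1}}.$$
For small $\delta$ this bounds $l_e$ itself, which completes the induction.

The node $o$ has height at most $k$, yet every remaining farm is at distance at least $\rho_1N$ from it. This is a contradiction for small $\delta$. Hence $\varepsilon\gtrsim N^{1/\mu_k}$, and $\Delta\gtrsim N^{1+1/\mu_k}$ for large $N$. □

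## EC.6. Supporting Information for Table 1

For $K(s)=\min\{1,(\xi/s)^\gamma\}$, we have $\varphi(\xi,N)\ge\xi^2$, so $W\ge\xi$. For $\xi\le y\le\ell$, evaluating (4) gives
$$\varphi(y,\ell)\asymp\begin{cases}\xi^2,&\gamma>2,\\ \xi^\gamma y^{2-\gamma},&1<\gamma<2,\\ \xi^\gamma y\,\ell^{1-\gamma},&0<\gamma<1.\end{cases}$$
Solving (5) gives the passive column of the table.

For $\ell\le\xi$ we have $\varphi(\ell,\ell)=\ell^2$. The sum in Proposition 2 is therefore of the order of its first term when $\gamma<2$. It exceeds that term by a factor $O(\log^{3/2}(2N/\xi))$ when $\gamma>2$. This gives the controllable column.

Finally, bounded outputs with these correlations exist. Let $\epsilon_{j,z}$ be independent symmetric signs, and set
$$w_i=1+\delta\sum_{j\ge0}2^{-j\gamma/2}\sum_{z\in2^j\xi\mathbb Z^2:\ |z-x_i|\le2^{j+1}\xi}\epsilon_{j,z}.$$
Each inner sum has at most 25 terms, so $w_i\in[0,2]$ for a small $\delta$ depending on $\gamma$. Two farms share a level-$j$ sign if they are within $2^j\xi$ of each other. They share none if they are more than $2^{j+2}\xi$ apart. Summing over $j$ gives (A2). Every linear combination of the centered outputs is a weighted sum of independent signs, which gives (A3).
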